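# Root-n density estimation without smoothness: a dichotomy for monotone analytic functions of several observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a function $h(X_1,\dots,X_m)$ of $m\ge2$ independent observations can be estimated at the root-n rate under smoothness assumptions. We determine when these assumptions can be dropped. Suppose the observations have a density on a cube in $\mathbb R^d$ of which only an upper bound is known. Let $h$ be real analytic, with a nonvanishing partial derivative in one coordinate of each argument. If $h=\varphi(\alpha_1(x_1)+\dots+\alpha_m(x_m))$, as for convolutions, then no estimator is uniformly consistent in $L_1$. For every other such $h$, the minimax $L_1$-risk is of exact order $n^{-1/2}$, and a single estimator obeys a functional central limit theorem at every density in the class.

## 1. Introduction

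We observe independent random vectors $X_1,\dots,X_n$ with a common density $f$ on $\mathbb R^d$. For a known real function $h$ of $m\ge2$ arguments, we want to estimate the density $g$ of $h(X_1,\dots,X_m)$. Frees (1994) proposed the local U-statistic

$$\hat g_b(t)=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\frac1b\,k\Big(\frac{t-h(X_{i_1},\dots,X_{i_m})}{b}\Big),$$

with kernel $k$ and bandwidth $b$, and found that it can converge at the parametric rate. Much of the later work concerns the convolution $g=f*f$; see Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Nickl (2009). In search of minimal assumptions, Schick and Wefelmeyer (2007) showed that $f$ may have jumps.

THEOREM 1 (Schick and Wefelmeyer). *Take $d=1$ and $h(x_1,x_2)=x_1+x_2$. Assume that $f$ has bounded variation and a finite moment of order greater than one, and that $k$ is a bounded centered density with finite variance. If $nb^2\to\infty$ and $nb^4\to0$, then $\sqrt n(\hat g_b-g)$ has a centered Gaussian limit in $L_1$.*

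They also treat weighted $L_1$-norms, and rougher densities for which $g$ is $L_1$-Hölder with exponent above $1/2$. For general $h$, Giné and Mason (2007) prove central limit theorems in $L_p$ for $\sqrt n(\hat g_b-E\hat g_b)$. To center at $g$, one again needs smoothness.

We ask whether any smoothness of $f$ is needed. For estimating $f$ itself, boundedness guarantees no rate at all (Devroye, 1983). For estimating $g$, the answer depends on the algebraic form of $h$.

Let $I=[0,1]^d$, fix $M>1$, and let $\mathcal F$ be the set of all densities on $I$ that are bounded by $M$. Write $x_i=(x_{i1},\dots,x_{id})$.

ASSUMPTION 1. The function $h$ is real analytic on a neighborhood of $I^m$, and $\partial h/\partial x_{i1}$ has no zero on $I^m$ for $i=1,\dots,m$.

Critical points are known to produce nonstandard rates even for smooth $f$ (Schick and Wefelmeyer, 2009), and we do not treat them. Under Assumption 1, both $g$ and the conditional densities $g_i(\cdot\mid x)$ of $h(X_1,\dots,X_m)$ given $X_i=x$ are bounded, uniformly in $x$ and $f\in\mathcal F$.

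DEFINITION 1. We call $h$ *additive* if

$$h(x_1,\dots,x_m)=\varphi\big(\alpha_1(x_1)+\dots+\alpha_m(x_m)\big)$$

on $I^m$, with real analytic functions $\alpha_1,\dots,\alpha_m,\varphi$ and $\varphi'$ nowhere zero.

Let $R_n=\inf_{\hat g}\sup_{f\in\mathcal F}E\|\hat g-g\|_1$ denote the minimax risk.

THEOREM 2. *Suppose Assumption 1 holds. There are positive constants $c$ and $C$, depending on $h$ and $M$, such that for all $n$:*

(1) *If $h$ is not additive, then $cn^{-1/2}\le R_n\le Cn^{-1/2}$.*

(2) *If $h$ is additive, then $R_n\ge c$.*

The dichotomy persists for fixed densities. Set

$$\mathbb H_n=\frac1n\sum_{j=1}^n\sum_{i=1}^m\big(g_i(\cdot\mid X_j)-g\big).$$

THEOREM 3. *Suppose Assumption 1 holds.*

(1) *If $h$ is not additive, there is an estimator $\hat g$, depending on $h$ and $M$, such that for every $f\in\mathcal F$ the process $\sqrt n(\hat g-g)$ converges in distribution in $L_2$ and in $L_1$. The limit is centered Gaussian with the covariance structure of $\sum_{i=1}^m g_i(\cdot\mid X_1)$.*

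(2) *If $h$ is additive, then for every sequence of estimators $\hat g_n$ and all positive $a_n\to0$ there is an $f\in\mathcal F$ with $\limsup_n a_n^{-1}E\min(1,\|\hat g_n-g\|_1)=\infty$.*

Thus, under Assumption 1, transformed convolutions are the only case in which smoothness is needed. The density of $X_1+X_2$ cannot be estimated uniformly consistently over $\mathcal F$. That of $X_1+X_2+\varepsilon X_1^2X_2$ can be estimated at the root-n rate, for every fixed $\varepsilon>0$.

Examples are easy to check. For additive $h$, the ratio of two first partial derivatives is a product of functions of the arguments concerned. For observations in $[1,2]$, products, ratios and power means are additive, while $x_1^2+x_1x_2+x_2^2$ and $x_1+x_2x_3$ are not. The inner product of two observations in $[1,2]^d$ is additive only for $d=1$.

The exceptional functions are those of the theorem of Elekes and Rónyai (2000) on expanding polynomials; Raz and Zahl (2020) give a discretized version for analytic functions. For $m=2$ and $d=1$, they are the functions whose web curvature vanishes (Blaschke and Bol, 1938). Christ (2020) proved a trilinear smoothing inequality for curved webs, which gives $g$ a small positive Sobolev smoothness for every bounded $f$. Inserted into the usual bias bound for $\hat g_b$, this yields only a rate $n^{-c}$ with a small exponent.

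To reach $n^{-1/2}$ we estimate Fourier coefficients of $g$ at frequencies far above $n$. This requires a bound on the norm of an average of random composition operators. Standard matrix concentration loses a factor $\sqrt{\log n}$. The main work is to show that nonadditivity removes this factor. We do so by comparison with a Gaussian matrix to which an inequality of Bandeira, Boedihardjo and van Handel (2023) applies.

Section 2 constructs the estimator and derives the upper bounds from an operator estimate. Section 3 proves the comparison inequality for Gaussian matrices, and Section 4 uses it to prove the operator estimate. Section 5 gives the lower bounds.

## 2. The main result

In Sections 2 and 4, Assumption 1 holds and $h$ is not additive. Positive constants $c,C$ depend only on $h$ and $M$ and may change from line to line. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm.

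After an affine transformation, $h$ maps $I^m$ into $(0,1)$. Let $e_j(t)=e^{2\pi ijt}$, and let $\Pi_L$ be the projection in complex $L_2(0,1)$ onto the span of $\{e_j:|j|\le L\}$. For integers $1\le L<N$, put $\Pi=\Pi_N-\Pi_L$ and let $\mathcal E$ be its range.

Write $h=h(x,y)$, where $x$ is the first argument and $y\in\mathbb R^{d'}$, $d'=d(m-1)$, collects the others. For a finite signed measure $\mu$ on $I$, define $S_\mu:\mathcal E\to L_2(I^{m-1})$ by

$$S_\mu\psi(y)=\int\psi(h(x,y))\,\mu(dx).$$

We identify densities with measures. Assume $n\ge2m$, and let $\mathbb P$ be the empirical measure of the first $n_1=\lfloor n/2\rfloor$ observations. The following lemma is proved in Section 4. The permutation in it does not change $g$.

LEMMA 1. *After a permutation of the arguments of $h$, there are constants $\delta\in(0,1]$ and $C_0$ such that the following hold for all $f\in\mathcal F$.*

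(1) *For all $L\ge1$ we have $\|g-\Pi_Lg\|_2\le CL^{-\delta}$.*

(2) *For $L=\lceil n^{1/2}\rceil$ and $N=\lceil n^{1/\delta}\rceil$ we have $P(\|S_{\mathbb P-f}\|>C_0n^{-1/2})\le Cn^{-2}$.*

Take $L$ and $N$ as in part (2), and put $\ell=\lceil\log n\rceil$. Divide $I$ and $I^{m-1}$ into cubes of side $1/\ell$. Let $Q_0$ and $Q$ be the respective projections onto functions that are constant on these cubes. Consider the densities $a\in\mathcal F$ satisfying

$$\|S_{a-\mathbb P}\|\le C_0n^{-1/2},\qquad \|QS_{a-\mathbb P}\|\le \ell^{-1}n^{-1/2},\qquad \max_B\Big|\int_Ba-\mathbb P(B)\Big|\le n^{-1/4}, \tag{2.1}$$

where $B$ runs through the cubes in $I$. They form a closed convex subset of $L_2(I)$. Let $\tilde f$ be its element of least norm, and put $\tilde f=1$ if it is empty. Selecting a density from a small ball around the empirical measure is a device also used by Giné and Nickl (2008).

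LEMMA 2. *With probability at least $1-Cn^{-2}$, the density $a=f$ satisfies (2.1). On this event,*

$$\|\tilde f-f\|_2^2\le C\big(\ell^dn^{-1/4}+\|f-Q_0f\|_2\big). \tag{2.2}$$

PROOF. Lemma 1 covers the first constraint, and Hoeffding's inequality the third. For a cube $B\subset I^{m-1}$, integration by parts in $y_1$ gives $|\int_Be_j(h(x,y))\,dy|\le C/|j|$. Hence

$$\|QS_{\delta_x}\|_{\rm HS}^2\le C\ell^{2d'}/L,\qquad x\in I,$$

with $\delta_x$ the point mass at $x$. It follows that $E\|QS_{f-\mathbb P}\|_{\rm HS}\le C\ell^{d'}(Ln)^{-1/2}$. By the bounded differences inequality, the second constraint fails with probability at most $\exp(-cL\ell^{-2d'-2})$ for large $n$.

If $f$ satisfies (2.1), then $\|\tilde f\|_2\le\|f\|_2$, and so $\|\tilde f-f\|_2^2\le2\langle f-\tilde f,f\rangle$. Now write $f=Q_0f+(f-Q_0f)$ and use $\|Q_0(f-\tilde f)\|_\infty\le2\ell^dn^{-1/4}$. □

For $a\in L_2(I)$, let $K_a(y)$ be the density of the image of $a(x)\,dx$ under $h(\cdot,y)$. It is linear in $a$, and a change of variables in the first coordinate of $x$ gives

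$$\|K_a(y)\|_2\le C\|a\|_2. \tag{2.3}$$

Group the last $n-n_1$ observations into $r=\lfloor(n-n_1)/(m-1)\rfloor$ disjoint $(m-1)$-tuples $Y_1,\dots,Y_r$. Our estimator vanishes outside $(0,1)$, and on $(0,1)$ it is $\hat g=\hat g_0+\hat g_1$ with

$$\hat g_0(t)=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}\ \sum_{|j|\le L}e_j\big(t-h(X_{i_1},\dots,X_{i_m})\big),\qquad \hat g_1=\frac1r\sum_{l=1}^r\Pi K_{\tilde f}(Y_l).$$

The first term is the estimator of Frees with the Dirichlet kernel. The second estimates the part of $g$ that this kernel discards.

THEOREM 4. *Suppose Assumption 1 holds and $h$ is not additive. Then*

$$\sup_{f\in\mathcal F}E\|\hat g-g\|_2^2\le C/n,$$

*and $nE\|\hat g-g-\mathbb H_n\|_2^2\to0$ for every $f\in\mathcal F$.*

PROOF. We have

$$\hat g-g-\mathbb H_n=(\hat g_0-\Pi_Lg-\Pi_L\mathbb H_n)+(\Pi_L\mathbb H_n-\mathbb H_n)+(\Pi_Ng-g)+(\hat g_1-\Pi g). \tag{2.4}$$

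Since $E\|\mathbb H_n\|_2^2\le C/n$, it suffices to show that the expected squared norm of each term on the right is $O(1/n)$ uniformly over $\mathcal F$, and $o(1/n)$ for fixed $f$.

The $L_2$-valued U-statistic $\hat g_0$ has mean $\Pi_Lg$, linear term $\Pi_L\mathbb H_n$, and a kernel of squared norm $2L+1$. By the Hoeffding decomposition, the first term in (2.4) contributes at most $CL/n^2$. The second is an average of independent centered variables. Their norms are bounded by $C$ and tend to zero as $L\to\infty$, so dominated convergence applies. The third has norm at most $C/n$ by Lemma 1.

The last term is bounded in norm by (2.3), so the exceptional event in Lemma 2 contributes $O(n^{-2})$. Outside this event, condition on the first $n_1$ observations. The conditional variance of $\hat g_1$ is at most

$$\frac Cn\Big(\|\tilde f-f\|_2^2+E\|\Pi K_f(Y_1)\|_2^2\Big).$$

The expression in parentheses is uniformly bounded. It tends to zero for fixed $f$, by (2.2) and dominated convergence.

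Let $\bar f$ be the density of $Y_1$. For $\psi\in\mathcal E$, the integral of $\psi$ against the conditional bias is $\int\bar f\,S_{\tilde f-f}\psi\,dy$. Both $f$ and $\tilde f$ satisfy (2.1). The norm of the bias is therefore at most

$$\|S_{\tilde f-f}\|\,\|\bar f-Q\bar f\|_2+\|QS_{\tilde f-f}\|\,\|\bar f\|_2\le Cn^{-1/2}\big(\|\bar f-Q\bar f\|_2+\ell^{-1}\big).$$

The last factor is also uniformly bounded and tends to zero for fixed $f$. □

Theorem 4 gives the upper bound in Theorem 2. Together with the central limit theorem in Hilbert space, it gives part (1) of Theorem 3.

REMARK 1. All functions involved vanish outside a fixed compact interval. The risk bound and the limit theorem therefore hold for the norm $\int V|\cdot|$ with any locally bounded positive weight $V$. The limit is the one that the estimator of Frees has under smoothness assumptions, so splitting the sample costs nothing to first order.

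## 3. A comparison of Gaussian matrices

Call a random matrix $\Gamma$ *circular Gaussian* if it is a finite sum $\sum\zeta_iA_i$ with fixed complex matrices $A_i$ and independent standard complex normal $\zeta_i$. For any square integrable random matrix $\Gamma$, set

$$\Phi_\Gamma(Z)=E[\Gamma Z\Gamma^*],\qquad \sigma(\Gamma)^2=\max\big(\|E\Gamma\Gamma^*\|,\|E\Gamma^*\Gamma\|\big),\qquad v(\Gamma)^2=\sup_{\|K\|_{\rm HS}\le1}E|\operatorname{tr}K^*\Gamma|^2.$$

We use the same notation for random operators with finite-dimensional domain. These quantities depend only on the moments $E[\Gamma_{ij}\overline{\Gamma_{kl}}]$. Every square integrable random matrix shares these moments with some circular Gaussian matrix.

We need the following result of Bandeira, Boedihardjo and van Handel (2023). They bound $E\|\Gamma\|$ by the norm of a free model, which is at most $2\sigma(\Gamma)$, plus the error term shown.

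THEOREM 5. *Let $\Gamma$ be a centered complex Gaussian matrix with at most $D$ rows and columns, $D\ge2$. Then, with a universal constant $C$,*

$$E\|\Gamma\|\le2\sigma(\Gamma)+C\sigma(\Gamma)^{1/2}v(\Gamma)^{1/2}(\log D)^{3/4}.$$

For the matrices arising from our observations, $v$ is not small. The next lemma lets us replace them by other matrices. It rests on Gaussian interpolation of trace moments, as does the proof of Theorem 5. Write $\|\Psi\|_{q\to q}$ for the norm of a linear map between Schatten classes of order $q$.

LEMMA 3. *Let $\Gamma_0$ and $\Gamma_1$ be circular Gaussian matrices of the same size, with $D$ columns. Suppose $\sigma(\Gamma_0),\sigma(\Gamma_1)\le1$ and $\|\Phi_{\Gamma_1}-\Phi_{\Gamma_0}\|_{2\to2}\le\varepsilon$ with $0<\varepsilon<1$. Then, for integers $p\ge2$,*

$$\Big(\frac1DE\operatorname{tr}(\Gamma_1^*\Gamma_1)^p\Big)^{1/p}\le\Big(\frac1DE\operatorname{tr}(\Gamma_0^*\Gamma_0)^p\Big)^{1/p}+4\Big(1+\frac p{\log(1/\varepsilon)}\Big).$$

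PROOF. Put $\Psi=\Phi_{\Gamma_1}-\Phi_{\Gamma_0}$. The Cauchy–Schwarz inequality gives $\|\Phi_{\Gamma_i}(Z)\|\le\|Z\|$, and likewise for the adjoint maps. So $\|\Psi\|_{\infty\to\infty}$ and $\|\Psi\|_{1\to1}$ are at most 2. Complex interpolation of Schatten classes yields

$$\|\Psi\|_{q\to q}\le2\varepsilon^{2\min(1/q,\,1-1/q)},\qquad1\le q\le\infty. \tag{3.1}$$

Take $\Gamma_0$ and $\Gamma_1$ independent. Set $\Gamma_u=\sqrt{1-u}\,\Gamma_0+\sqrt u\,\Gamma_1$ and $w(u)=D^{-1}E\operatorname{tr}(\Gamma_u^*\Gamma_u)^p$. Gaussian integration by parts expresses $w'(u)$ as a sum over pairs of factors in the trace. By circularity, only the $p^2$ pairs made of one $\Gamma_u$ and one $\Gamma_u^*$ contribute. Hence

$$w'(u)=\frac pD\sum_{k=0}^{p-1}E\operatorname{tr}\Big[\Psi\big((\Gamma_u^*\Gamma_u)^k\big)(\Gamma_u\Gamma_u^*)^{p-1-k}\Big].$$

Apply Hölder's inequality and (3.1) with $1/q=k/(p-1)$. The $k$-th trace has modulus at most

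$$2\varepsilon^{2\min(k,\,p-1-k)/(p-1)}\operatorname{tr}(\Gamma_u^*\Gamma_u)^{p-1}.$$

The coefficients sum to at most $4/(1-\varepsilon^{2/(p-1)})\le A$, where $A=4(1+p/\log(1/\varepsilon))$. Jensen's inequality now gives $w'\le pAw^{1-1/p}$. Integrate over $[0,1]$. □

## 4. Operator estimates for nonadditive functions

We first find coordinates in which nonadditivity is visible. Choose $r_0>0$ so that on a neighborhood of $[-2r_0,1+2r_0]^{dm}$ the function $h$ is analytic, has values in $(0,1)$, and has nonvanishing derivatives $\partial h/\partial x_{i1}$. Put $J=[-r_0,1+r_0]$. In the notation $H(x,y)$ below, $x_1$ and $y_1$ are the first scalar coordinates of $x$ and $y$.

LEMMA 4. *After a permutation of the arguments of $h$, there are volume-preserving analytic diffeomorphisms $\kappa_1$ of $\mathbb R^d$ and $\kappa_2$ of $\mathbb R^{d'}$ with the following properties.*

(1) *The set $\kappa_1^{-1}(I)\times\kappa_2^{-1}(I^{m-1})$ lies in the interior of $J^{dm}$.*

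(2) *On a neighborhood of $J^{dm}$, the function $H(x,y)=h(\kappa_1x,\kappa_2y)$ is analytic with values in $(0,1)$, and $H_{x_1}$ and $H_{y_1}$ have no zeros.*

(3) *The function $F=\partial_{x_1}\log|H_{x_1}/H_{y_1}|$ is not a function of $x$ alone.*

PROOF. In this proof, $x_i$ is again the $i$-th argument of $h$. Write $\partial_{ia}=\partial/\partial x_{ia}$ and $h_{ia}=\partial_{ia}h$. For $i\ne k$, consider the vector fields

$$\xi=\partial_{i1}+s\,\partial_{ia},\qquad\eta=\partial_{k1}+s'x_{k1}\partial_b.$$

Here $a\ne1$, the index $b\ne(k,1)$ denotes a coordinate outside the $i$-th argument, and $s,s'$ are small, possibly zero. If no such $a$ or $b$ exists, the term is omitted. The substitutions $x_{ia}\mapsto x_{ia}+sx_{i1}$ and $x_b\mapsto x_b+s'x_{k1}^2/2$ turn $\xi$ and $\eta$ into coordinate fields, and they have properties (1) and (2).

Suppose that (3) fails for all these choices. Then $\xi\log|\xi h/\eta h|$ always depends on $x_i$ alone. We show that $h$ is additive.

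Subtracting the case $s'=0$, we see that $\xi\log(1+s'x_{k1}h_b/h_{k1})$ depends on $x_i$ alone. It vanishes for $x_{k1}=0$, and hence everywhere. So $\xi(h_b/h_{k1})=0$ for all admissible $\xi$. This means that

$$h_b/h_{k1}\ \text{ does not depend on }x_i\text{ if }i\ne k\text{ and }b\text{ lies outside the }i\text{-th argument.} \tag{4.1}$$

In particular, $r_{ka}=h_{ka}/h_{k1}$ depends only on $x_k$. For $k\ne1$, the function $G_k=\log|h_{11}/h_{k1}|$ depends only on $(x_1,x_k)$, and the case $s=s'=0$ shows that $\partial_{11}G_k$ depends only on $x_1$. Differentiating $h_{1a}=r_{1a}h_{11}$ with respect to $x_{11}$ and $x_{k1}$ gives

$$\partial_{1a}G_k=r_{1a}\partial_{11}G_k+\partial_{11}r_{1a},$$

which also depends only on $x_1$. By (4.1), $G_k-G_l$ does not depend on $x_1$. Hence $G_k=A(x_1)+B_k(x_k)$ with the same $A$ for all $k$.

With $\mu=h_{11}e^{-A}$ we obtain $dh=\mu\theta$, where $\theta=\theta_1+\dots+\theta_m$ and $\theta_k$ is a nowhere vanishing one-form in $x_k$ alone. Since $\theta=dh/\mu$, we have $\theta\wedge d\theta=0$. Its components $\theta_l\wedge d\theta_k$, $l\ne k$, vanish separately, so $d\theta_k=0$. Thus $\theta_k=d\alpha_k$, and $dh=\mu\,d\alpha$ with $\alpha=\sum\alpha_k(x_k)$.

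Locally, therefore, $h=\varphi(\alpha)$ with $\varphi$ analytic and $\varphi'\ne0$. The cube is connected and analytic continuation along the real line is unique, so the local functions $\varphi$ fit together. Hence $h$ is additive, a contradiction. □

Put $\Delta(x,y,y')=F(x,y)-F(x,y')$. This function is analytic near the compact cube $J^{d+2d'}$ and not identically zero. By a standard consequence of the Weierstrass preparation theorem, there is a $\gamma\in(0,1]$ such that

$$\big|\{(x,y,y')\in J^{d+2d'}:|\Delta|\le s\}\big|\le Cs^\gamma,\qquad s>0. \tag{4.2}$$

Let $1\le L<N$ be arbitrary, and set $\tau=L^{-1/14}$. We identify an operator $Z$ on $\mathcal E$ with its kernel $Z(t,t')$, so that $\|Z\|_{\rm HS}=\|Z\|_2$. For a bounded function $a$ on $J^{d+2d'}$, let

$$R_aZ(y,y')=\int a(x,y,y')\,Z\big(H(x,y),H(x,y')\big)\,dx.$$

Since $H_{y_1}\ne0$, every $Z\in L_2((0,1)^2)$ satisfies

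$$\iint_{J^{2d'}}\big|Z\big(H(x,y),H(x,y')\big)\big|^2\,dy\,dy'\le C\|Z\|_2^2,\qquad x\in J^d. \tag{4.3}$$

The next lemma improves on this away from the zeros of $\Delta$. Its proof is the usual $TT^*$ argument for generalized Radon transforms. Tao (2015) uses a similar squaring for expanding polynomials over finite fields. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

LEMMA 5. *Let $a$ be a real $C^1$ function with compact support in the interior of $J^{d+2d'}$. Suppose $|a|\le1$, $|\nabla a|\le C/\tau$, and $a=0$ where $|\Delta|<\tau$. Then $\|R_aZ\|_2\le C\tau\|Z\|_2$ for all operators $Z$ on $\mathcal E$.*

PROOF. By Minkowski's inequality we may fix $x_2,\dots,x_d$. We suppress them and write $u=x_1$. A partition of unity in $u$ splits $a$ into at most $C/\tau$ functions with the same properties, each supported in a $u$-interval of length $c\tau$. Choose $c$ so that $\Delta(\cdot,y,y')$ varies by at most $\tau/2$ on such an interval. It suffices to prove $\|R_aZ\|_2^2\le C\tau^4\|Z\|_2^2$ for one piece, again called $a$.

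Expanding the square gives

$$\|R_aZ\|_2^2=\int a(u,y,y')\,a(\tilde u,y,y')\,\overline{Z(t,t')}\,Z(s,s')\,du\,d\tilde u\,dy\,dy',$$

where $t=H(u,y)$, $t'=H(u,y')$, $s=H(\tilde u,y)$ and $s'=H(\tilde u,y')$. Split the integral using $\beta((u-\tilde u)/\tau^4)$ and its complement. By (4.3), the first part is at most $C\tau^4\|Z\|_2^2$.

In the second part, use $t,t'$ as variables in place of $y_1,y_1'$. With $\rho=H_u/H_{y_1}$, we have for fixed $t$

$$s_u=-H_{y_1}(\tilde u,y)\rho(u,y),\qquad s_{\tilde u}=H_{y_1}(\tilde u,y)\rho(\tilde u,y),$$

and similarly for $s'$. As $F=\partial_u\log|\rho|$, the Jacobian $\mathcal J=s_us'_{\tilde u}-s'_us_{\tilde u}$ equals

$$H_{y_1}(\tilde u,y)H_{y_1}(\tilde u,y')\rho(u,y)\rho(u,y')\Big(\exp\int_u^{\tilde u}F(z,y)\,dz-\exp\int_u^{\tilde u}F(z,y')\,dz\Big).$$

On the support of the integrand, $|u-\tilde u|\ge\tau^4$. Between $u$ and $\tilde u$, the function $\Delta(\cdot,y,y')$ has constant sign and modulus at least $\tau/2$. Hence $|\mathcal J|\ge c\tau^5$.

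Since $Z$ has only frequencies of modulus above $L$, it is the derivative in the first variable of a trigonometric polynomial $Z_1$ with $\|Z_1\|_2\le\|Z\|_2/L$. The chain rule gives

$$Z(s,s')=\mathcal J^{-1}\big(s'_{\tilde u}\partial_u-s'_u\partial_{\tilde u}\big)\big[Z_1(s,s')\big].$$

Integrate by parts in $(u,\tilde u)$. There are no boundary terms, and $Z(t,t')$ is not differentiated. The remaining amplitude has gradient at most $C\tau^{-4}$, and $|\nabla\mathcal J^{-1}|\le C\tau^{-10}$. Returning to the variables $y,y'$ and using (4.3), we bound the second part by

$$C\tau^{-10}\|Z\|_2\|Z_1\|_2\le C\tau^{-10}L^{-1}\|Z\|_2^2=C\tau^4\|Z\|_2^2.\qquad□$$

Choose a smooth $\omega$ with values in $[0,1]$, compactly supported in the interior of $J^{dm}$ and equal to 1 on the set in part (1) of Lemma 4. Define $T_x:\mathcal E\to L_2(J^{d'})$ by

$$T_x\psi(y)=\omega(x,y)\psi(H(x,y)),\qquad x\in J^d.$$

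Then $\|T_x\|\le C$. Let $U$ be uniform on $J^d$, and put $\delta=\gamma/168$. The next lemma is the key step. Multiplying $T_U$ by a random phase built from $F$ makes $v$ small, yet hardly changes the map $\Phi$.

LEMMA 6. *There is a random operator $T':\mathcal E\to L_2(J^{d'})$ with*

$$\|T'\|\le C,\qquad v(T')\le CL^{-\delta},\qquad\|\Phi_{T_U}-\Phi_{T'}\|_{2\to2}\le CL^{-2\delta}.$$

*The constants do not depend on $L$ or $N$.*

PROOF. Put $\chi=\exp(-\Delta^2/(2\tau))$ and $\Theta(x)=\sup_y\int\chi(x,y,y')\,dy'$, with $y$ and $y'$ ranging over $J^{d'}$. We have

$$\chi(x,y,y')\chi(x,y,y'')\le\exp\big(-\Delta(x,y',y'')^2/(4\tau)\big).$$

So (4.2) gives $\int\Theta^2\,dx\le C\tau^{\gamma/2}$. Let $G=\{x\in J^d:\Theta(x)\le\tau^{\gamma/6}\}$. Then $|J^d\setminus G|\le C\tau^{\gamma/6}$, and $\tau^{\gamma/6}=L^{-2\delta}$. With $W$ real standard normal and independent of $U$, define

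$$T'\psi(y)=\mathbf 1_G(U)\exp\big(iWF(U,y)/\sqrt\tau\big)\,T_U\psi(y).$$

Clearly $\|T'\|\le C$.

For an operator $K:\mathcal E\to L_2(J^{d'})$, put

$$k_x(y)=\omega(x,y)\sum_{L<|j|\le N}e_j(H(x,y))\,\overline{Ke_j(y)}.$$

The substitution $x_1\mapsto H(x,y)$ and Parseval's identity give $\int\|k_x\|_2^2\,dx\le C\|K\|_{\rm HS}^2$. Taking the expectation over $W$ and applying Schur's test, we find

$$E|\operatorname{tr}K^*T'|^2=|J|^{-d}\int_G\iint k_x(y)\overline{k_x(y')}\chi(x,y,y')\,dy\,dy'\,dx\le\int_G\Theta(x)\|k_x\|_2^2\,dx\le CL^{-2\delta}\|K\|_{\rm HS}^2.$$

This is the bound on $v(T')$.

The operator $\Phi_{T_U}(Z)-\Phi_{T'}(Z)$ has kernel $|J|^{-d}R_aZ$ with $a=\omega(x,y)\omega(x,y')(1-\mathbf 1_G(x)\chi)$. Write

$$1-\mathbf 1_G\chi=(1-\chi)\big(1-\beta(\Delta/\tau)\big)+(1-\chi)\beta(\Delta/\tau)+(1-\mathbf 1_G)\chi.$$

By Lemma 5, the first term contributes at most $C\tau\|Z\|_2$ to the norm. The second is bounded by $2\tau$ and contributes at most $C\tau\|Z\|_2$ by (4.3). The third contributes at most $C|J^d\setminus G|\,\|Z\|_2$, again by (4.3). □

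PROOF OF LEMMA 1. The vectors $X_i'=\kappa_1^{-1}X_i$ have the density $f'=f\circ\kappa_1\le M$ on $J^d$. Recall that $\bar f$ is the density of $(X_2,\dots,X_m)$.

(1) For $\psi\in\mathcal E$ and $b\in L_2(J^{d'})$, Lemma 6 gives

$$E|\langle T_U\psi,b\rangle|^2=\langle\Phi_{T_U}(\psi\psi^*)b,b\rangle\le\big(v(T')^2+CL^{-2\delta}\big)\|\psi\|_2^2\|b\|_2^2.$$

With $b=\bar f\circ\kappa_2$ we have $\int\psi g=\int f'(x)\langle T_x\psi,b\rangle\,dx$. Hence $\|\Pi g\|_2\le CL^{-\delta}$. Let $N\to\infty$.

(2) We may assume that $n$ is large. Since $\kappa_2$ preserves volume and $\omega=1$ on the preimage of $I^m$,

$$\|S_{\mathbb P-f}\|\le\Big\|\frac1{n_1}\sum_{i=1}^{n_1}\big(T_{X_i'}-ET_{X_i'}\big)\Big\|.$$

We first pass to matrices. Let $Q'$ project onto functions that are constant on the $N^{2d'}$ congruent subcubes of $J^{d'}$, and put $A_x=Q'T_x$. We have $\|\nabla_yT_x\psi\|_2\le CN\|\psi\|_2$. Poincaré's inequality on the subcubes therefore gives $\|T_x-A_x\|\le C/N\le C/n$. The matrices $A_x$ have at most $n^C$ rows and columns. Put $p=\lceil\log n\rceil$. By Markov's inequality it suffices to show that

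$$E\Big\|\sum_{i=1}^{n_1}\big(A_{X_i'}-EA_{X_i'}\big)\Big\|^{2p}\le(Cn)^p.$$

By symmetrization and the comparison of Rademacher with Gaussian sums, this follows from

$$E\Big\|\sum_{i=1}^{n_1}\zeta_iA_{X_i'}\Big\|^{2p}\le(Cn)^p, \tag{4.4}$$

where the $\zeta_i$ are independent standard complex normal.

Next we remove the unknown density. Generate the $X_i'$ by rejection sampling from independent copies $U_1,U_2,\dots$ of $U$, accepting $U_i$ with probability $f'(U_i)/M$. Put $n'=\lceil2M|J|^dn\rceil$. Conditionally on this sampling,

$$\Gamma_1=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}\zeta_iA_{U_i}$$

is circular Gaussian with $\sigma(\Gamma_1)\le C$. Its map $\Phi_{\Gamma_1}$ is the average of the independent maps $Z\mapsto A_{U_i}ZA_{U_i}^*$. These have mean $\Phi_{A_U}$, and norm at most $C$ between Hilbert–Schmidt spaces of dimension at most $n^C$.

Let $\Omega$ be the event that at least $n_1$ of the first $n'$ trials are accepted and that $\|\Phi_{\Gamma_1}-\Phi_{A_U}\|_{2\to2}\le n^{-1/4}$. The scalar and matrix Hoeffding inequalities (Tropp, 2012) give $P(\Omega^c)\le n^Ce^{-c\sqrt n}$. Thus $\Omega^c$ contributes at most $(Cn\sqrt p)^{2p}P(\Omega^c)=o(1)$ to (4.4). On $\Omega$, the sum in (4.4) is conditionally distributed as a subsum of $\sqrt{n'}\,\Gamma_1$. By Jensen's inequality, it remains to prove that $E_\zeta\|\Gamma_1\|^{2p}\le C^p$ on $\Omega$.

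Let $\Gamma_0$ be circular Gaussian with the same moments $E[\Gamma_{ij}\overline{\Gamma_{kl}}]$ as $Q'T'$. Applying $Q'$ preserves the bounds of Lemma 6. Hence $\sigma(\Gamma_0)\le C$ and $v(\Gamma_0)\le Cn^{-\delta/2}$, and on $\Omega$,

$$\|\Phi_{\Gamma_1}-\Phi_{\Gamma_0}\|_{2\to2}\le n^{-1/4}+Cn^{-\delta}.$$

Theorem 5 gives $E\|\Gamma_0\|\le C$. As a function of the underlying standard normal variables, $\|\Gamma_0\|$ has Lipschitz constant at most $v(\Gamma_0)$. Gaussian concentration therefore yields

$$\big(E\|\Gamma_0\|^{2p}\big)^{1/(2p)}\le C+Cv(\Gamma_0)\sqrt p\le C.$$

Now rescale both matrices by a constant and apply Lemma 3 with $\varepsilon=n^{-c}$. The ratio $p/\log(1/\varepsilon)$ is bounded, so

$$E_\zeta\|\Gamma_1\|^{2p}\le E_\zeta\operatorname{tr}(\Gamma_1^*\Gamma_1)^p\le2N\,C^p.$$

Since $N^{1/p}$ is bounded, this proves (4.4). □

REMARK 2. For $m=2$ and $d=1$, part (1) of Lemma 1 is a form of the smoothing inequality of Christ (2020). Part (2) is what leads to the root-n rate.

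REMARK 3. Analyticity enters the upper bound only through Lemma 4 and (4.2). Let $m=2$ and $d=1$, and suppose that $h$ is merely $C^3$ near $I^2$, with $h_x$, $h_y$ and $\partial_x\partial_y\log|h_x/h_y|$ nowhere zero. Then (4.2) holds with $H=h$ and $\gamma=1$, and Theorem 4 remains valid.

## 5. Lower bounds

We begin with the lower bound in part (1) of Theorem 2. By Assumption 1, there is a $c_0>0$ such that $h\le\max h-c_0$ on $I^m$ whenever some $x_{i1}$ lies in $[1/3,2/3]$. Let $B=(\max h-c_0,\infty)$. For the uniform density, the bounded function

$$q(x)=\sum_{i=1}^m\int_Bg_i(t\mid x)\,dt$$

has positive integral and vanishes when the first coordinate of $x$ lies in $[1/3,2/3]$. So $u=q-\int q$ is not zero. Along the densities $1+su$, the polynomial $s\mapsto\int_Bg$ has derivative $\int u^2>0$ at $s=0$. Le Cam's two-point argument with $s=0$ and $s=cn^{-1/2}$ gives $R_n\ge cn^{-1/2}$.

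For additive $h$, an oscillation of $f$ survives in $g$ however high its frequency is. If the frequency is unknown, a sample of given size cannot detect it.

LEMMA 7. *Suppose Assumption 1 holds and $h$ is additive. Let $f_0$ be a density with $\varepsilon\le f_0\le M-\varepsilon$ on $I$ for some $\varepsilon>0$. For every $n$ and every estimator $\hat g$, there is an $f\in\mathcal F$ with $\|f-f_0\|_\infty\le\varepsilon$ and*

$$P_f\Big(\|\hat g-g\|_1\ge\frac14\Big(\frac\varepsilon{4m}\Big)^m\Big)\ge\frac38.$$

PROOF. The $\alpha_i$ are not constant, and we may assume $\alpha_i(0)=0$. Choose one representative $\beta_1,\dots,\beta_s$ from each class of the $\alpha_i$ under equality up to sign. Put

$$w_\lambda=\sum_{l=1}^s\cos(\lambda\beta_l),\qquad f_\lambda=f_0+\frac\varepsilon{2m}\Big(w_\lambda-\int w_\lambda\Big),\qquad\lambda>0.$$

Then $f_\lambda\in\mathcal F$ and $|f_\lambda-f_0|\le\varepsilon$. Write $g^\lambda$ and $g^0$ for the corresponding densities of $h(X_1,\dots,X_m)$.

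A nonconstant analytic function $\phi$ has nonzero gradient almost everywhere, so it maps absolutely continuous measures to absolutely continuous measures. By the Riemann–Lebesgue lemma, $\int_Iue^{i\lambda\phi}\to0$ as $\lambda\to\infty$ for every integrable $u$. For each $k$, exactly one of the functions $\alpha_k\pm\beta_l$ is constant, and that one is zero. Hence

$$\int f_\lambda e^{i\lambda\alpha_k}\to\frac\varepsilon{4m},\qquad\int f_0e^{i\lambda\alpha_k}\to0.$$

The integral of $\exp(i\lambda\varphi^{-1})$ against $g^\lambda$ or $g^0$ is the product of the respective integrals over $k$. Thus $\|g^\lambda-g^0\|_1\ge b:=\frac12(\varepsilon/(4m))^m$ for large $\lambda$.

We also have $\int f_\lambda^2/f_0\le2$, and $\int f_\lambda f_{\lambda'}/f_0\to1$ as $\lambda'\to\infty$ for fixed $\lambda$. Let $K=2^{n+3}$. Choose large $\lambda_1<\dots<\lambda_K$ successively such that $(\int f_{\lambda_j}f_{\lambda_k}/f_0)^n\le9/8$ for $j\ne k$. Let $P_0$ be the law of the sample under $f_0$, and $\bar P$ the average of its laws under the $f_{\lambda_j}$. Then

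$$\chi^2(\bar P,P_0)\le2^n/K+1/8=1/4.$$

So the probabilities of any event under $\bar P$ and $P_0$ differ by at most $1/4$. For $A=\{\|\hat g-g^0\|_1<b/2\}$ this gives $P_0(A^c)+\bar P(A)\ge3/4$. On $A$, the estimator is at distance at least $b/2$ from every $g^{\lambda_j}$. Hence one of $f_0,f_{\lambda_1},\dots,f_{\lambda_K}$ has the stated property. □

The choice $f_0=1$ and $\varepsilon=\min(1,M-1)$ proves part (2) of Theorem 2.

For part (2) of Theorem 3, note that $\mathcal F$ is complete in the $L_1$-metric and that $r_n(f)=E_f\min(1,\|\hat g_n-g\|_1)$ is continuous on it. Suppose that $\sup_nr_n(f)/a_n$ is finite for every $f\in\mathcal F$. By Baire's theorem, this supremum is bounded on some open ball of $\mathcal F$. Mixing its center with a small multiple of the uniform density, we find $f_0$ and $\varepsilon$ as in Lemma 7 such that the ball contains every $f\in\mathcal F$ with $\|f-f_0\|_\infty\le\varepsilon$. By Lemma 7, the supremum of $r_n$ over the ball is bounded away from zero. This contradicts $a_n\to0$.
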